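# Clipping the Queue: A Short Proof of Cost Optimality for MESS+ LLM Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

The MESS+ algorithm of Woisetschläger, Zhang, Wang and Jacobsen routes requests among $M$ large language models (LLMs) under a service level agreement (SLA), while learning which models can satisfy which requests. Their main theorem bounds its average excess cost over $T$ requests by $\mathcal O(M/\sqrt[4]{T}+1/V+MF_{\min})$, where $V$ is a control parameter and $F_{\min}$ is the least attainable predictor loss. We give a short, self-contained proof for the same algorithm. We clip the virtual queue in the analysis only, so that the prediction error is multiplied by a constant. The proof needs no queue length bound, concentration inequality or last-iterate convergence rate. It gives explicit constants for all $T\ge1$ and $V>0$, under a weaker hypothesis than the original.

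## 1 Introduction

A provider that hosts several LLMs wants to answer each request cheaply while satisfying an agreed fraction of all requests. MESS+ [1] does this with a virtual queue that records the SLA deficit and a satisfaction predictor trained by stochastic gradient descent (SGD). If the predictions were exact, the drift-plus-penalty method [2] would bound the cost in a few lines. Learning the predictor creates three difficulties.

**The prediction error is multiplied by an unbounded queue.** The usual quadratic potential weights each error by the current queue length. The proof in [1] therefore starts with two queue bounds, one at each time and one on average.

**The queue and the predictor share a history.** To apply those bounds, [1] replaces the expected product of queue length and error by the product of their expectations. Both depend on the same earlier requests, so this step needs a justification that is not supplied there.

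**The predictor is trained a random number of times.** The proof in [1] derives a rate for the $k$-th SGD iterate by expanding a recursion with a two-phase learning rate. It then uses a Chernoff bound to pass from training steps to requests.

This leads to our question:

> *Can the cost of MESS+ be bounded without controlling the queue length or counting the training steps?*

**Contributions.** We show that it can, and prove the main theorem of [1] at full strength (Theorem 2). The proof consists of one per-request comparison and two telescoping sums (Table 1). The predictor accuracy assumption of [1] is replaced by one of its consequences, namely that the zoo can exceed the SLA target. For completeness, we also recover the SLA guarantee of [1] (Theorem 1), which our cost proof does not use.

*Table 1: Ingredients of the two proofs of cost optimality.*

| Ingredient | Original proof [1] | This paper |
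|---|---|---|
| Queue length bounds | Two | None |
| Product of queue and error | Expectation is factored | Weight is at most a constant |
| SGD analysis | Last iterate, two-phase products | One telescoping sum |
| Number of training steps | Chernoff bound | Not needed |
| Predictor accuracy assumption | Required | Strict feasibility suffices |

**Related Work.** The closest technique is due to Wei, Yu and Neely [3, Section IV]. They clip a single virtual queue at a level of order $V$ to obtain bounded martingale differences when outcomes are known before each decision. The idea of clipping in the analysis is theirs, and their Lemma 8 is the error-free counterpart of our Lemma 2. They derive it from a negative drift bound, and they sum the clipped terms by splitting time at the queue's visits below the threshold. We show that clipping also absorbs prediction errors, and we replace these two steps by a convex combination and an antiderivative.

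That antiderivative is a one-sided Huber function [4]. Non-quadratic queue potentials are well established; see [5, 6], where the potential also enters the algorithm. Other analyses of learning under constraints control the queue or multiplier itself, through second moments [6], a self-bounding lemma [7], or a high-probability bound for a different LLM router [8]. Our SGD step is the standard summation of the descent inequality [9] under the Polyak–Łojasiewicz (PL) condition [10]. The comparison of absolute error with cross entropy comes from [1]. We know of no earlier proof of the MESS+ cost theorem other than the one in [1].

## 2 MESS+: Setting and Algorithm

### 2.1 Problem Formulation

**Requests.** Request $t$ has content $\mathbf a_t$. Model $m\in\{1,\dots,M\}$ serves it at cost $E_{m,t}\in[E_{\min},E_{\max}]$, where $E_{\min}\ge0$, and with satisfaction $s_{m,t}\in\{0,1\}$. The router sees the content and costs in advance, but sees $s_{m,t}$ only by querying model $m$. We write $\Delta_E:=E_{\max}-E_{\min}$ and $x^+:=\max\{x,0\}$.

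**Control Problem.** For an SLA target $\alpha\in(0,1)$, let

$$
E^{\rm OPT}:=\inf\Big\{\frac1T\sum_{t=1}^T\mathbb E[E_{j_t,t}]\ :\ \frac1T\sum_{t=1}^T\mathbb E[s_{j_t,t}]\ge\alpha\Big\}. \tag{1}
$$

The infimum is over all random model choices $j_1,\dots,j_T$, including those that see the satisfaction labels in advance. It is thus at most the cost of the optimal stationary policy used as the benchmark in [1].

### 2.2 Online Decision Making

**Per-Request Decision.** Given $V>0$, a queue length $Q_t$ and predictions $\hat s_{m,t}\in[0,1]$, define

$$
m_t:=\arg\min_m\ \{VE_{m,t}+Q_t(\alpha-\hat s_{m,t})\}, \tag{2}
$$

with any fixed tie-breaking rule. We define $m_t$ for every request, including those on which the algorithm explores.

**Virtual Queue.** Let $S_t$ be the satisfaction of the returned answer. The queue evolves as

$$
Q_1=0,\qquad Q_{t+1}=(Q_t+\alpha-S_t)^+. \tag{3}
$$

### 2.3 Request Satisfaction Prediction

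The predictions are $\hat s_{m,t}=\hat s(\mathbf z_t,\mathbf a_t)_m$. The parameter $\mathbf z_t$ is trained on the loss

$$
F(\mathbf z):=-\frac1M\sum_{m=1}^M\mathbb E\Big[s_{m,t}\log\hat s(\mathbf z,\mathbf a_t)_m+(1-s_{m,t})\log\big(1-\hat s(\mathbf z,\mathbf a_t)_m\big)\Big]+\frac\mu2\|\mathbf z\|^2. \tag{4}
$$

The initial parameter $\mathbf z_1$ is independent of the requests and has finite expected loss.

**Exploration.** Fix $c>0$. Set $p_1=1$ and $p_t=\min\{1,c/\sqrt[4]t\}$ for $t\ge2$. The algorithm draws coins $X_t\sim\mathrm{Bernoulli}(p_t)$, independently of each other, of the requests and of $\mathbf z_1$.

- If $X_t=0$, it queries only $m_t$, so that $S_t=s_{m_t,t}$, and keeps $\mathbf z_{t+1}=\mathbf z_t$.
- If $X_t=1$, it queries all models and returns a best answer, so that $S_t=\max_m s_{m,t}$. It then sets $\mathbf z_{t+1}=\mathbf z_t-\eta_t\nabla F(\mathbf z_t,\mathbf a_t)$, using the stochastic gradient on the labeled request.

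This is Algorithm 1 of [1]. Let $C_t$ be the total cost of the models queried for request $t$, written $\sum_m y_{m,t}E_{m,t}$ in [1]. In both cases,

$$
C_t\le E_{m_t,t}+X_tME_{\max}\qquad\text{and}\qquad S_t\ge s_{m_t,t}. \tag{5}
$$

**Key Insight.** Rule (2) buys satisfaction at the price $Q_t/V$, but the analysis may use a lower price. Suppose the zoo can exceed the target $\alpha$ by $\varepsilon$. At the price $B=\Delta_E/\varepsilon$, this surplus already pays for any difference in model cost. We can therefore account for request $t$ at the price $\min\{Q_t/V,B\}$. Each unit of prediction error is then charged at most $B$, however long the queue is.

## 3 Performance Analysis

Assumptions and theorems are numbered as in [1]. Complete proofs are in Appendix A.

### 3.1 Constraint Satisfaction

**Assumption 1.** There are constants $\psi\ge0$, $\beta>0$ and $q\in(\alpha,1]$ such that, for $t\ge\psi$, a model whose prediction is within $\beta$ of $\max_m\hat s_{m,t}$ satisfies request $t$ with probability at least $q$.

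In this subsection, we read the assumption as the proof in [1] does: it applies to the selected model, conditionally on the queue length. Theorem 2 does not depend on this reading.

**Theorem 1.** *Under Assumption 1, let $\gamma:=\max\{\alpha\psi,V\Delta_E/\beta\}$. For all $T\ge1$,*

$$
\mathbb E[Q_T]\le\gamma+\sqrt{T-1}\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\mathbb E[Q_t]\le\gamma+\frac1{2(q-\alpha)}.
$$

Since (3) gives $\sum_{t\le T}(\alpha-S_t)\le Q_{T+1}$, the SLA guarantee follows.

**Corollary 1.** *Under Assumption 1, $\ \alpha-\frac1T\sum_{t=1}^T\mathbb E[S_t]\le\gamma/T+1/\sqrt T$.*

### 3.2 Cost Optimality

**Assumption 2.** The requests $\big(\mathbf a_t,(E_{m,t})_m,(s_{m,t})_m\big)$ are i.i.d. across $t$.

We list the labels explicitly as part of a request. In [1], this is implicit in the definition of the loss (4).

**Assumption 3.** The loss $F$ is $L$-smooth, has minimum $F_{\min}$, and obeys the PL inequality $\frac12\|\nabla F(\mathbf z)\|^2\ge\mu(F(\mathbf z)-F_{\min})$ with $\mu>0$. At every $\mathbf z$, the stochastic gradient has mean $\nabla F(\mathbf z)$ and variance at most $\sigma^2$.

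In place of Assumption 1, we need only strict feasibility:

$$
\varepsilon:=\Pr\{\max\nolimits_m s_{m,t}=1\}-\alpha>0. \tag{6}
$$

Assumptions 1 and 2 imply (6) with $\varepsilon\ge q-\alpha$. Indeed, for $t\ge\psi$ the model with the highest prediction succeeds with probability at least $q$, and the probability in (6) does not depend on $t$. Condition (6) involves neither the predictor nor its learning rate.

**Theorem 2 (Main theorem).** *Suppose that Assumptions 2 and 3 hold, together with Assumption 1 or just (6). Run MESS+ with $\eta_t=1/(L\sqrt t)$, and put*

$$
B:=\frac{\Delta_E}{\varepsilon},\qquad D:=\frac{2L\big(\mathbb E[F(\mathbf z_1)]-F_{\min}\big)+(1+4c)\sigma^2}{2\mu\min\{1,c\}}.
$$

*Then, for all $T\ge1$ and $V>0$,*

$$
\mathbb E\Big[\frac1T\sum_{t=1}^TC_t\Big]\le E^{\rm OPT}+\big(BD+(1+2c)E_{\max}\big)\frac{M}{\sqrt[4]T}+\frac1{2V}+B\,MF_{\min}. \tag{7}
$$

*In particular, the excess cost is $\mathcal O\big(M/\sqrt[4]T+1/V+MF_{\min}\big)$.*

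The proof adds the SLA deficit, weighted by the clipped price, to the cost of each request. The added terms average at least $-1/(2V)$ on every sample path (Lemma 1). Apart from exploration, each augmented cost has conditional mean at most $E^{\rm OPT}+BMF(\mathbf z_t)$ (Lemma 2). What remains is the unweighted average training loss (Lemma 3).

Theorem 2 of [1] asserts this order of excess cost for some learning rate schedule, so (7) implies it. The constants in (7) do not involve $\psi$, $\beta$, $V$ or $T$, and the schedule does not require the horizon.

## 4 Conclusion

Clipping the queue separates the cost analysis of MESS+ from the queue's stability and from its dependence on the predictor. The learning problem then reduces to an average loss bound, which needs only one summation.

Some limitations of the original result remain. The bound retains the term $MF_{\min}$, exploration needs labels from all models, and the SLA guarantee still uses Assumption 1.

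## Appendix A: Proofs

Both theorems use the following deterministic fact about (3). The proofs are otherwise independent.

**Lemma 1.** *If $\varphi:\mathbb R\to\mathbb R$ is $1$-Lipschitz and vanishes on $(-\infty,0]$, then*

$$
\int_0^{Q_{T+1}}\varphi(u)\,du\le\sum_{t=1}^T\varphi(Q_t)(\alpha-S_t)+\frac T2.
$$

*Proof.* The function $\Phi(x):=\int_0^x\varphi(u)\,du$ satisfies $\Phi(x^+)=\Phi(x)$ and has a $1$-Lipschitz derivative. Since $|\alpha-S_t|\le1$,

$$
\Phi(Q_{t+1})=\Phi(Q_t+\alpha-S_t)\le\Phi(Q_t)+\varphi(Q_t)(\alpha-S_t)+\tfrac12.
$$

Sum over $t$ and use $\Phi(Q_1)=0$. ∎

### A.1 Proof of Theorem 1

This is the argument of [1], expressed through Lemma 1. Let $Z_t:=(Q_t-\gamma)^+$ and suppose $Z_t>0$. Then $t>\psi$, because $\alpha\psi<Q_t\le\alpha(t-1)$. Also, (2) gives

$$
Q_t\big(\max\nolimits_m\hat s_{m,t}-\hat s_{m_t,t}\big)\le V\Delta_E\le\beta Q_t,
$$

so Assumption 1 applies to $m_t$. With (5), this yields $\mathbb E[Z_t(\alpha-S_t)]\le-(q-\alpha)\mathbb E[Z_t]$ for every $t$. Lemma 1 with $\varphi(x)=(x-\gamma)^+$ now gives, for all $T\ge0$,

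$$
\tfrac12\mathbb E[Z_{T+1}^2]+(q-\alpha)\sum_{t=1}^T\mathbb E[Z_t]\le\frac T2.
$$

Hence $\mathbb E[Z_{T+1}]\le\sqrt T$ and $\sum_{t\le T}\mathbb E[Z_t]\le T/(2(q-\alpha))$. Both claims follow from $Q_t\le\gamma+Z_t$. ∎

### A.2 Proof of Theorem 2

Let $\mathcal H_t$ be the history generated by $\mathbf z_1$ and by the requests and coins before time $t$. It determines $Q_t$ and $\mathbf z_t$, and it is independent of request $t$ and of $X_t$. Define the clipped price

$$
w_t:=\min\{Q_t/V,\ B\}.
$$

**Lemma 2.** *For every $t$,*

$$
\mathbb E\big[E_{m_t,t}+w_t(\alpha-s_{m_t,t})\,\big|\,\mathcal H_t\big]\le E^{\rm OPT}+BMF(\mathbf z_t).
$$

*Proof.* For a number $\lambda\ge0$, let $\ell_m(\lambda):=E_{m,t}+\lambda(\alpha-s_{m,t})$ and $g(\lambda):=\mathbb E[\min_m\ell_m(\lambda)]$. The function $g$ does not depend on $t$, and

$$
g(\lambda)\le E^{\rm OPT},\qquad g(\lambda)\le E_{\max}-\lambda\varepsilon. \tag{A.1}
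$$

For the first bound, substitute any feasible choices $j_t$ from (1) for the minimizer and average over $t$. For the second, substitute a model that maximizes $s_{m,t}$ and use (6).

Now condition on $\mathcal H_t$ and take $\lambda=Q_t/V$. By (2), $m_t$ minimizes $\ell_m(\lambda)+\lambda(s_{m,t}-\hat s_{m,t})$. Comparing it with each other model gives

$$
\ell_{m_t}(\lambda)\le\min_m\ell_m(\lambda)+\lambda\sum_{m=1}^M|\hat s_{m,t}-s_{m,t}|.
$$

For a binary label $s$, the cross entropy of a prediction $\hat s$ equals $-\log(1-|\hat s-s|)$, which is at least $|\hat s-s|$. The regularizer in (4) is nonnegative, so

$$
\mathbb E[\ell_{m_t}(\lambda)\mid\mathcal H_t]\le g(\lambda)+\lambda MF(\mathbf z_t). \tag{A.2}
$$

Let $\theta=1$ if $\lambda\le B$ and $\theta=B/\lambda$ otherwise, so that $\theta\lambda=w_t\le B$. Then

$$
E_{m_t,t}+w_t(\alpha-s_{m_t,t})=\theta\,\ell_{m_t}(\lambda)+(1-\theta)E_{m_t,t}.
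$$

By (A.2), the conditional mean of this quantity is at most

$$
\big[\theta g(\lambda)+(1-\theta)E_{\max}\big]+BMF(\mathbf z_t).
$$

If $\lambda\le B$, the bracket equals $g(\lambda)\le E^{\rm OPT}$. Otherwise, the second bound in (A.1) shows that it is at most $E_{\max}-B\varepsilon=E_{\min}\le E^{\rm OPT}$. ∎

**Lemma 3.** *With $\eta_t=1/(L\sqrt t)$, we have $\frac1T\sum_{t=1}^T\mathbb E[F(\mathbf z_t)]\le F_{\min}+D/\sqrt[4]T$.*

*Proof.* By Assumption 3 and $\eta_t\le1/L$, an SGD step from a fixed point $\mathbf z$ changes the loss in expectation by at most

$$
-\eta_t\|\nabla F(\mathbf z)\|^2+\frac{L\eta_t^2}{2}\big(\|\nabla F(\mathbf z)\|^2+\sigma^2\big)\le-\mu\eta_t\big(F(\mathbf z)-F_{\min}\big)+\frac{\sigma^2}{2Lt}.
$$

The step is taken with probability $p_t$, independently of $\mathcal H_t$ and request $t$. Thus $\delta_t:=\mathbb E[F(\mathbf z_t)]-F_{\min}\ge0$ satisfies

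$$
\mu p_t\eta_t\,\delta_t\le\delta_t-\delta_{t+1}+\frac{\sigma^2p_t}{2Lt}.
$$

For $t\le T$, we have $p_t\eta_t\ge\min\{1,c\}/(LT^{3/4})$. Also, $\sum_{t\ge1}p_t/t\le1+c\int_1^\infty u^{-5/4}du=1+4c$. Summing over $t\le T$ gives

$$
\frac{\mu\min\{1,c\}}{LT^{3/4}}\sum_{t=1}^T\delta_t\le\delta_1+\frac{(1+4c)\sigma^2}{2L},
$$

that is, $\sum_{t\le T}\delta_t\le DT^{3/4}$. ∎

*Proof of Theorem 2.* Apply Lemma 1 with $\varphi(x)=\min\{x^+,VB\}$. The integral is nonnegative and $\varphi(Q_t)=Vw_t$, so $\sum_{t\le T}w_t(\alpha-S_t)\ge-T/(2V)$. Combining this with (5) and Lemma 2,

$$
\begin{aligned}
\sum_{t=1}^T\mathbb E[C_t]&\le\frac T{2V}+\sum_{t=1}^T\mathbb E\big[C_t+w_t(\alpha-S_t)\big]\\
&\le\frac T{2V}+TE^{\rm OPT}+BM\sum_{t=1}^T\mathbb E[F(\mathbf z_t)]+ME_{\max}\sum_{t=1}^Tp_t.
\end{aligned}
$$

Finally, $\sum_{t\le T}p_t\le1+c\int_1^Tu^{-1/4}du\le(1+2c)T^{3/4}$. Dividing by $T$ and applying Lemma 3 proves (7). ∎

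*Remark.* The prose of [1], unlike its pseudocode, returns the largest model's answer during exploration. Whichever answer is returned, $S_t\ge s_{m_t,t}-X_t$. Since $w_t\le B$, the same proof gives (7) for that variant, with the term $(1+2c)E_{\max}$ replaced by $(1+2c)(E_{\max}+B/M)$.
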